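# On the Cost of Averaging in Zero-Sum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Papadimitriou showed that if the $n$ players of a zero-sum graphical polymatrix game have regret $g(T)$, their time-averaged strategies form an $O(n\,g(T)/T)$-approximate Nash equilibrium. We show that a nearly linear dependence on $n$ is inherent in time averaging, even with two actions per player and degree four. Our bound holds for every rule in which information crosses one edge per round. For a small constant $\epsilon$ and $2/\epsilon\le L\le cn$, keeping the averages $\epsilon$-approximate from round $L$ onward can delay accuracy $\epsilon/L$ until round $\exp(\Omega((n/L)^{1/2-O(\sqrt\epsilon)}))$. A message-passing rule shows that the exponent $1/2$ is optimal. We also show that multiplicative weights with learning rate $1/\sqrt T$ has worst-case error $\Theta(\min\{1,n/\sqrt T\})$ on paths with two actions per player.

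## 1 Introduction

Two opponents in a zero-sum game can find an approximate equilibrium by running no-regret algorithms and averaging their play [8]. Daskalakis and Papadimitriou [7, Theorem 3] extended this to networks whose edges are zero-sum games. If every player has regret at most $g(T)$, then for all $T$ the time averages form a $(2.3\,n\,g(T)/T+O(1/T))$-approximate Nash equilibrium. The guarantee deteriorates with the number $n$ of players, even when nobody has more than a few neighbors. In this paper we ask how much of this loss a better analysis, or a better algorithm, could avoid.

**Averaging in a Network.** There are reasons for optimism. The mean incentive to deviate, taken over all players, is at most $g(T)/T$. Moreover, on bounded-degree graphs, regularized dynamics tuned to a given $\epsilon$ reach an $\epsilon$-approximate equilibrium in time logarithmic in $n$ [1]. One might try to lower the regularization over time, so that the averages have error $\mathrm{polylog}(n)/T^{b}$ for all $T$ and some $b>0$.

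The obstacle is geometric. The averages move by only $O(1/t)$ in round $t$, so they cover distance $O(\log T)$ in $T$ rounds. With two players this does no harm, since the segment between two $\epsilon$-approximate equilibria consists of $2\epsilon$-approximate equilibria. In a network, we shall see that every route from one approximate equilibrium to another may be very long, unless it leaves some player badly dissatisfied on the way. Players who settle early, before hearing from distant parts of the graph, may settle at the wrong end of such a route.

Our main result (Theorem 2) is that, for small constant accuracy, *time averages that settle by round $L$ can need time exponential in almost $\sqrt{n/L}$ to become accurate to within $O(1/L)$.* It follows that a convergence time of the form $P(n)\cdot\mathrm{poly}(1/\epsilon)$, valid for all $\epsilon$, requires $P(n)\ge n/(\log n)^{2+o(1)}$. In the construction, a long wire carries one bit into a chain of gadgets, each of which folds the unit interval in two. When the bit finally arrives, the last gadget has to swing back and forth about $\sqrt{n/L}$ times.

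Section 2 contains the proof. In Section 3 we match the exponent $1/2$ (Theorem 3), and show that the bound of [7] is tight up to a constant for multiplicative weights, the algorithm used there as an example (Theorem 4).

**Related work.** Cai and Daskalakis [3] extended the results of [7] to separable zero-sum games. For bounded degree and boundedly many actions, extragradient and optimistic methods [13, 15] give time averages with error $O(n/T)$. The logarithmic bound of Ao, Cen and Chi [1] concerns the last iterate at a preset accuracy. Cai, Luo, Wei and Zheng [4] obtain last-iterate guarantees for all $T$ by having the players play their running averages, so our lower bounds apply to those iterates as well. The lower bounds we know for learning in zero-sum games, such as [5, 6], use two players and do not address the dependence on $n$.

We borrow several tools. The locality model is Linial's [11], and it was connected to dynamics in graphical games by Hirvonen et al. [9]. Replacing a variable by an expander of copies is due to Papadimitriou and Yannakakis [14]. Doubling oscillations by composing tent maps is classical; see [17] for its use in lower bounds. Exact solution paths of parametric linear programs are known to be exponentially complex [12]. Here we need a path that stays long when every player is allowed a constant error, with bounded payoffs and degrees. Our upper bound uses the proximal map of a monotone operator [16].

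**Definitions.** A *game* consists of a graph on $n$ players and, for each edge $[u,v]$, payoff matrices $A^{u,v}=-(A^{v,u})^{\mathrm T}$ with entries in $[-1,1]$. It is *binary* if each player has two actions. Let $A$ be the skew-symmetric matrix with blocks $A^{u,v}$. Under a mixed profile $x$, player $u$ earns $x_u^{\mathrm T}(Ax)_u$. Put

$$\mathrm{gap}_u(x)=\max_{y_u}\,(y_u-x_u)^{\mathrm T}(Ax)_u,\qquad \mathrm{gap}(x)=\max_u \mathrm{gap}_u(x),$$

where $y_u$ ranges over mixed strategies. Then $x$ is an *$\epsilon$-approximate Nash equilibrium* if $\mathrm{gap}(x)\le\epsilon$. We measure distances and lengths by $d(x,x')=\max_u\|x_u-x'_u\|_1$. If the degree is at most $\Delta$, passing from $x$ to $x'$ changes a best-response payoff by at most $\Delta d(x,x')$ and an actual payoff by at most twice that. Hence

$$|\mathrm{gap}(x)-\mathrm{gap}(x')|\le 3\Delta\, d(x,x').\tag{1}$$

A *local rule* specifies the mixed strategy $x_u^t$ of player $u$ in round $t=1,2,\dots$ as a function of $u$, $t$, the graph, a shared random seed, and the matrices of the edges having an endpoint at distance less than $t$ from $u$. This covers all dynamics in which players initially know only their own payoffs and then observe, or exchange arbitrary messages with, their neighbors. We write $\bar x^T=\frac1T\sum_{t\le T}x^t$. The averages of a local rule themselves form a local rule.

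The *regret* of $u$ is $\mathrm{Reg}_u(T)=\max_{y_u}\sum_{t\le T}(y_u-x^t_u)^{\mathrm T}(Ax^t)_u$.

**Proposition 1** (see [4, Lemma 1]). *In every game, $\sum_u\mathrm{gap}_u(\bar x^T)=\frac1T\sum_u\mathrm{Reg}_u(T)$.*

Indeed, payoffs sum to zero, so both sides equal $\sum_u\max_{y_u}y_u^{\mathrm T}(A\bar x^T)_u$.

## 2 Main Result

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, and let $n,L$ be integers with $2/\epsilon\le L\le cn$. For every local rule there is an $n$-player binary game of degree at most four in which, with probability at least $1/2$, every $T\ge L$ such that*

$$\mathrm{gap}(\bar x^t)\le\epsilon\ \text{ for } L\le t\le T\qquad\text{and}\qquad \mathrm{gap}(\bar x^T)\le\epsilon/L$$

*satisfies*

$$T\ \ge\ L\cdot\exp\!\Big(c\,(n/L)^{1/2-C\sqrt\epsilon}\Big).$$

*Proof of Theorem 2:* We build our games from lists of affine forms.

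**Definition 1 (Penalty Game).** *A* system *is a list of non-constant forms $\ell_j(z)=a_{j0}+\sum_v a_{jv}z_v$, possibly with repetitions, in variables $z_v\in[0,1]$. Its* penalty *is $\Phi(z)=\sum_j|\ell_j(z)|$. Its* game at scale $s>0$ *has a player for each variable and for each form. Variable $v$ has actions $0,1$, and her expected action is $z_v$. Form $j$ has actions $\pm1$, and her expected action is $\lambda_j$. Whenever $a_{jv}\ne0$, there is an edge on which $v$ pays $s\lambda_ja_{jv}z_v$ to $j$. On one of her edges, $j$ is also paid $s\lambda_ja_{j0}$.*

Thus

$$\mathrm{gap}_j=s\big(|\ell_j(z)|-\lambda_j\ell_j(z)\big),\qquad \mathrm{gap}_v=s\max_{y\in[0,1]}(z_v-y)\sum_j\lambda_ja_{jv}.$$

In an approximate equilibrium, no small set of variables can lower the penalty by much.

**Lemma 1.** *Let $(z,\lambda)$ be a profile, let $z'$ agree with $z$ outside a set $U$ of variables, and let $J$ be the set of forms containing a variable of $U$. Then*

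$$s\big(\Phi(z)-\Phi(z')\big)\le\sum_{u\in U\cup J}\mathrm{gap}_u(z,\lambda).$$

*Proof of Lemma 1:* Only the forms in $J$ change, and $|\ell_j(z')|\ge\lambda_j\ell_j(z')$. So the left side is at most

$$\sum_{j\in J}\mathrm{gap}_j+s\sum_{j\in J}\lambda_j\big(\ell_j(z)-\ell_j(z')\big)=\sum_{j\in J}\mathrm{gap}_j+\sum_{v\in U}s\,(z_v-z'_v)\sum_j\lambda_ja_{jv}.$$

The term of $v$ in the last sum is at most $\mathrm{gap}_v$. ■

We shall repeat forms many times, so we need a way to keep the degree bounded. There is an absolute constant $h\in(0,1]$ such that, for every $N\ge1$, some graph on $N$ vertices has degree at most three and at least $h|S|$ edges leaving each set $S$ of at most $N/2$ vertices. For large even $N$ this holds for random cubic graphs [2]. Subdividing an edge handles large odd $N$, and paths handle small $N$.

Consider a system whose forms have at most three variables each, and whose coefficients and constant terms have magnitude at most $3$. Let $N_v$ be the number of forms containing $v$, counting repetitions. Replace $v$ by a *cloud* of $N_v$ copies, one for each occurrence. Place one of the above graphs on the cloud, and for each of its edges $[i,i']$ add the form $\frac3h(y_i-y_{i'})$, where $y_i$ is the value of copy $i$.

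The *expanded game* is the game of this new system at scale $h/6$. It is binary, has degree at most four and entries in $[-1,1]$, and has at most $4\sum_vN_v$ players. We *decode* a profile by letting $z_v$ be the median of its cloud, that is, the $\lceil N_v/2\rceil$-th smallest value. Put $K=30/h$.

**Lemma 2.** *Let $z$ be decoded from a $\gamma$-approximate equilibrium of the expanded game, and let $z'$ agree with $z$ outside $U$. Let $U^+$ consist of $U$ and all variables that share a form with a member of $U$. Then the penalty of the original system satisfies*

$$\Phi(z)-\Phi(z')\le K\gamma\sum_{v\in U^+}N_v.$$

*Proof of Lemma 2:* Let $y$ be the values of the copies, and $\tilde\Phi$ the penalty of the expanded system. In the cloud of $v$, the sets $\{i:y_i>a\}$ for $a\ge z_v$ and $\{i:y_i\le a\}$ for $a<z_v$ have at most $N_v/2$ elements. Applying expansion to them and integrating over $a$ gives

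$$\sum_{[i,i']}|y_i-y_{i'}|\ \ge\ h\sum_i|y_i-z_v|.$$

So setting a whole cloud to its median saves at least $3\sum_i|y_i-z_v|$ on the added forms. It costs at most this much on the original forms. If $y'$ results from doing this to all the clouds of $U^+$, then $\tilde\Phi(y')\le\tilde\Phi(y)$.

Obtain $y''$ from $y'$ by setting the cloud of each $v\in U$ to $z'_v$. The added forms do not change, and each original form that changes has all its variables in $U^+$. Therefore

$$\Phi(z)-\Phi(z')=\tilde\Phi(y')-\tilde\Phi(y'')\le\tilde\Phi(y)-\tilde\Phi(y'').$$

Now apply Lemma 1 to the copies of the variables in $U^+$. Each lies in at most four forms, and $5/s=K$. ■

We can now describe the hard games. Fix $\delta\in(0,1/10]$ and integers $L,D\ge1$. Let

$$\sigma=\frac{2}{1-2\delta}\le\frac52,\qquad \rho=\frac{2\sigma}{1-\delta}\in(4,6).$$

Define $w_{D+1}=0$, $w_D=1$, and $w_k=\lceil\rho w_{k+1}\rceil$ for $0\le k<D$. Then $4w_{k+1}\le w_k\le6w_{k+1}$ for $k<D$, and $w_0\le\sum_{i=0}^D\rho^i\le\frac43\rho^D$. Also,

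$$w_k-2\sigma w_{k+1}\ge\delta w_k\qquad(0\le k\le D).\tag{2}$$

**Definition 2 (Folding Game).** *For $\beta\in\{0,1\}$, the game $\mathcal G_\beta$ is the expanded game of the following system. The* wire *has variables $q_0,\dots,q_L$ and contains $w_0$ repetitions of each of the forms*

$$q_0-\beta,\qquad q_i-q_{i-1}\quad(1\le i\le L).$$

*Write $z_0$ for $q_L$. For $1\le k\le D$,* stage $k$ *has new variables $z_k^+,z_k^-,z_k$ and contains $w_k$ repetitions of each of the forms*

$$z_k^+-\sigma(z_{k-1}-\delta),\qquad z_k^--\sigma(z_{k-1}-\tfrac12),\qquad z_k-z_k^++z_k^-.$$

Here $\sum_vN_v=(2L+1)w_0+7\sum_{k\ge1}w_k\le6Lw_0$, so the game has at most $32L\rho^D$ players. We use the same graph for both values of $\beta$.

Let $[a]$ denote the point of $[0,1]$ nearest to $a$, and define

$$F(z)=[\sigma(z-\delta)]-[\sigma(z-\tfrac12)].$$

This tent map takes values in $[0,1]$, vanishes on $[0,\delta]\cup[1-\delta,1]$, and has $F(1/2)=1$. The next lemma says that each stage computes $F$, with an error independent of $L$ and $D$.

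**Lemma 3.** *The values decoded from a $\gamma$-approximate equilibrium of $\mathcal G_\beta$ satisfy*

$$|z_0-\beta|\le\frac{6KL\gamma}{\delta},\qquad |z_k-F(z_{k-1})|\le\frac{15K\gamma}{\delta}\quad(1\le k\le D).$$

*Proof of Lemma 3:* Set every $q_i$ to $\beta$. The penalty of the wire drops from at least $w_0|z_0-\beta|$ to zero, and that of stage 1 rises by at most $2\sigma w_1|z_0-\beta|$. By (2) and Lemma 2, $\delta w_0|z_0-\beta|\le K\gamma\cdot6Lw_0$. This is the first bound.

For the second, let $f^+=[\sigma(z_{k-1}-\delta)]$, $f^-=[\sigma(z_{k-1}-\frac12)]$ and $\xi=|z_k-F(z_{k-1})|$. Take $U=\{z_k^+,z_k^-,z_k\}$ and set these variables to $f^+$, $f^-$ and $f^+-f^-$. For $y\in[0,1]$ and any real $a$ we have $|y-a|=|y-[a]|+|[a]-a|$. So the penalty of stage $k$ drops by exactly

$$w_k\big(|z_k^+-f^+|+|z_k^--f^-|+|z_k-z_k^++z_k^-|\big)\ \ge\ w_k\xi.$$

The penalty of stage $k+1$, if there is one, rises by at most $2\sigma w_{k+1}\xi$, and nothing else changes. By (2), the net drop is at least $\delta w_k\xi$.

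The set $U^+$ consists of $U$, $z_{k-1}$ and, if $k<D$, the variables $z_{k+1}^\pm$. Hence

$$\sum_{v\in U^+}N_v=w_{k-1}+7w_k+6w_{k+1}\le15w_k,$$

and Lemma 2 gives $\delta\xi\le15K\gamma$. ■

**Lemma 4.** *Let $\gamma=\delta^2/(15K)$. Consider a continuous curve of $\gamma$-approximate equilibria of $\mathcal G_\beta$ that starts at a profile with $|z_0-\beta|\ge1/2$ and ends at a $(\gamma/L)$-approximate equilibrium. Its length is at least $2^{D-1}$.*

*Proof of Lemma 4:* A median changes by no more than the largest change in its cloud, so the decoded values are continuous along the curve. By Lemma 3, $|z_k-F(z_{k-1})|\le\delta$ throughout, and $|z_0-\beta|\le\delta$ at the end. Call a value *low* if it is at most $\delta$, and *high* if it is at least $1-\delta$. Then

- whenever $z_{k-1}$ is low or high, $z_k$ is low;
- whenever $z_{k-1}=1/2$, $z_k$ is high.

We claim that there are $2^{k-1}+1$ successive points of the curve at which $z_k$ alternates between low and high. For $k=1$, the value $z_0$ equals $1/2$ somewhere, and at the end it is low or high. So $z_1$ is first high and then low.

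Given such points for $z_k$, the value $z_{k+1}$ is low at all of them. Between two consecutive ones, $z_k$ passes through $1/2$, where $z_{k+1}$ is high. The number of alternations therefore doubles, which proves the claim.

In each of its $2^{D-1}$ alternations, $z_D$ changes by at least $1-2\delta\ge1/2$. So does some copy of $z_D$, and the profile thus moves a distance of at least $1$. ■

Choose $\delta=\sqrt{105K\epsilon}$, so that $\gamma=7\epsilon$ in Lemma 4. Take $c\le1/192$ small enough that $\epsilon\le c$ implies $\delta\le1/10$. Let $D\ge1$ be the largest integer with $32L\rho^D\le n$, and pad both games to $n$ players with isolated nodes. Then $\rho^D\ge n/(192L)\ge1$.

As a function of $\delta$, $\log_2\rho$ is convex, equals $2$ at $0$, and is below $2.5$ at $1/10$. So $\log_2\rho\le2+5\delta$ and $1/\log_2\rho\ge\frac12-2\delta$. It follows that

$$2^{D-1}\ \ge\ W:=\tfrac1{28}\,(n/L)^{1/2-2\delta}.$$

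**Lemma 5.** *Let $0<\epsilon\le c$ and $1\le L\le cn$. For every local rule there is a $\beta$ such that the following holds in $\mathcal G_\beta$ with probability at least $1/2$. For all $T\ge L$, if $x^L,\dots,x^T$ have gap at most $\epsilon$, consecutive ones are within distance $\epsilon$, and $\mathrm{gap}(x^T)\le\epsilon/L$, then*

$$\sum_{t=L+1}^Td(x^t,x^{t-1})\ge W.$$

*Proof of Lemma 5:* The two games differ only on the edges of the forms $q_0-\beta$. The endpoints of these edges are at distance at least $2L$ from every copy of $z_0$. For a given seed, the value $z_0$ decoded from $x^L$ is therefore the same in both games. It is at distance at least $1/2$ from $0$ or from $1$. So for some $\beta$ we have $|z_0-\beta|\ge1/2$ with probability at least $1/2$.

On this event, join $x^L,\dots,x^T$ by segments. Each point of the resulting curve is within $\epsilon/2$ of some $x^t$, so by (1) its gap is at most $7\epsilon$. Lemma 4 applies. ■

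Finally, apply Lemma 5 to the local rule $(\bar x^t)_t$. For $t>L\ge2/\epsilon$ we have $d(\bar x^t,\bar x^{t-1})\le2/t\le\epsilon$. Hence

$$W\le\sum_{t=L+1}^T\frac2t\le2\ln(T/L).$$

This proves the theorem with $C=2\sqrt{105K}$. ■

The theorem limits any guarantee that holds at all accuracies at once. Lemma 5 also limits the actual iterates of rules that take small steps.

**Corollary 1.** *Let $P(n)\ge1$ and $p>0$, and let $f\ge1$ be nonincreasing. Consider a deterministic local rule, and guarantees that hold for all $\epsilon\in(0,1)$ and all binary games of degree at most four.*

*(a) Suppose that $\mathrm{gap}(\bar x^t)\le\epsilon$ whenever $t\ge P(n)f(\epsilon)$. If $f(\epsilon)=\epsilon^{-p}$, then $P(n)\ge n/(\log n)^{2+o(1)}$. If merely $\ln f(\epsilon)\le\epsilon^{-o(1)}$ as $\epsilon\to0$, then $P(n)\ge n^{1-o(1)}$.*

*(b) Suppose that $\mathrm{gap}(x^t)\le\epsilon$ and $d(x^{t+1},x^t)\le\epsilon$ whenever $t\ge P(n)\epsilon^{-p}$. Then $P(n)\ge n^{1/(2p+3)-o(1)}$.*

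*Proof.* Fix $\epsilon\le c$ and let $\kappa=\frac12-C\sqrt\epsilon\ge0.3$. Implicit constants may depend on $\epsilon$, $p$ and $f$. In (b), put $f(\epsilon)=\epsilon^{-p}$. Let

$$L=\lceil\max\{2/\epsilon,\,P(n)f(\epsilon)\}\rceil=O(P(n)).$$

We may assume $L\le cn$, since otherwise $P(n)=\Omega(n)$. Accuracy $\epsilon/L$ holds at round $T=\lceil Lf(\epsilon/L)\rceil$.

In (a), Theorem 2 gives $c(n/L)^\kappa\le\ln(2f(\epsilon/n))$. The right side is $O(\log n)$ in the first case and $n^{o(1)}$ in the second. In (b), Lemma 5 gives $(n/L)^\kappa=O(T)=O(L^{p+1})$. The claims follow because $\kappa$ can be taken arbitrarily close to $1/2$. ■

In particular, a bound $\mathrm{gap}(\bar x^T)=O(n^a/T^b)$ valid for all $T$, with $a\ge0$ and $b>0$, requires $a\ge b$.

## 3 Distributed Learning

We first show that the exponent $1/2$ in Theorem 2 cannot be increased. Averages can indeed settle early and still converge, at about the price that the theorem demands.

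**Theorem 3.** *For all $m,\Delta\ge1$ there is a constant $C'$ with the following property. Let $0<\epsilon\le1$, and let $n\ge2$ and $L$ be integers with $C'\epsilon^{-2}\ln n\le L\le n$. There is a deterministic local rule such that, in every $n$-player game with degree at most $\Delta$ and at most $m$ actions per player, and for all $t\ge L$,*

$$\mathrm{gap}(\bar x^t)\le\min\Big\{\epsilon,\ \frac nt\exp\Big(C'\epsilon^{-2}\sqrt{\frac{n\ln n}{L}}\Big)\Big\}.$$

*Proof.* The players first compute a regularized equilibrium locally and play it until they know the whole game. They then move slowly along a short curve of approximate equilibria to an exact one.

We treat each connected component separately, with $n$ as an upper bound on its size. Let $X$ be its set of mixed profiles, and let $x^*$ be a Nash equilibrium selected by a fixed convention. Unmarked norms are Euclidean, and implicit constants depend only on $m$ and $\Delta$.

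For $\mu>0$ and a vector $b$, let $J_\mu(b)$ be the point $x\in X$ such that

$$\langle Ax+\mu(b-x),\,y-x\rangle\le0\qquad\text{for all }y\in X.\tag{3}$$

It exists and is unique, because $x\mapsto\mu x-Ax$ is strongly monotone [16]. Write $x_\tau=J_\tau(0)$.

**Lemma 6.** *If $0<\tau\le\mu$, there is a curve of $2\mu$-approximate equilibria from $x_\tau$ to $x^*$ of length at most $2+\sqrt{mn\tau/\mu}$.*

*Proof of Lemma 6:* For $\alpha\in[0,1]$ put

$$b(\alpha)=(1-\alpha)(1-\tau/\mu)x_\tau+\alpha x^*,\qquad \pi(\alpha)=J_\mu(b(\alpha)),\qquad r(\alpha)=b(\alpha)-\pi(\alpha).$$

Substitution in (3) shows that $\pi(0)=x_\tau$ and $\pi(1)=x^*$. Each block of $b(\alpha)$ is nonnegative with sum at most $1$, so $\|r_u\|\le\sqrt2$. Taking $y$ in (3) to differ from $\pi$ only at $u$ gives $\mathrm{gap}_u(\pi)\le2\mu$.

Take two parameter values, with corresponding vectors $b,\pi,r$ and $b',\pi',r'$. Add (3) for $\pi$ at $y=\pi'$ to (3) for $\pi'$ at $y=\pi$. The terms in $A$ cancel by skew-symmetry, leaving $\langle r-r',\pi-\pi'\rangle\ge0$. Equivalently,

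$$\|r-r'\|^2\le\langle r-r',\,b-b'\rangle.$$

So $r$ is Lipschitz in $\alpha$, and $\|\dot r\|^2\le\langle\dot r,b(1)-b(0)\rangle$ almost everywhere. Since $r(0)=-(\tau/\mu)x_\tau$ and $r(1)=0$,

$$\int_0^1\|\dot r\|^2\,d\alpha\le\frac\tau\mu\langle x_\tau,\,x^*-b(0)\rangle\le\frac{n\tau}\mu.$$

The length of $\pi=b-r$ is at most $2+\sqrt m\int_0^1\|\dot r\|\,d\alpha$, and Cauchy–Schwarz finishes the proof. ■

**Lemma 7.** *Let $H=m\Delta$ and $0<\tau\le1$. For every integer $R\ge1$, a local rule can play, from round $2R$ onward, a profile $\hat x$ with $\|\hat x-x_\tau\|^2\le2n\,e^{-\tau R/(4H)}$.*

*Proof of Lemma 7:* The absolute row and column sums of $A$ are at most $H$, so $G(x)=\tau x-Ax$ is $2H$-Lipschitz. Let $\Pi$ be the projection onto $X$, which acts on each player separately. An extragradient step [10] is

$$y=\Pi\Big(x-\frac{G(x)}{4H}\Big),\qquad x^+=\Pi\Big(x-\frac{G(y)}{4H}\Big).$$

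The standard extragradient inequality states that, for every $x'\in X$,

$$\|x^+-x'\|^2\le\|x-x'\|^2-\tfrac34\|x-y\|^2-\tfrac1{2H}\langle G(y),y-x'\rangle.$$

For $x'=x_\tau$, (3) and skew-symmetry give $\langle G(y),y-x_\tau\rangle\ge\tau\|y-x_\tau\|^2$. Also $\|x-y\|^2+\|y-x_\tau\|^2\ge\frac12\|x-x_\tau\|^2$ and $\tau/(2H)\le3/4$. So each step multiplies $\|x-x_\tau\|^2$ by at most $1-\tau/(4H)$.

Take $R$ steps from the uniform profile, whose squared distance from $x_\tau$ is at most $2n$. This uses $2R$ multiplications by $A$, each involving only neighbors. ■

Now let

$$\mu=\frac\epsilon4,\qquad\theta=\frac{\epsilon}{24\Delta},\qquad R=\Big\lfloor\frac{\theta L}2\Big\rfloor,\qquad\tau=\frac{4H}R\ln\frac{2mn}{\theta^2}.$$

If $C'$ is large, then $\theta L\ge4$ and $\epsilon^{-2}\le n$, so $\tau=O(\ln n/(\epsilon L))$. Enlarging $C'$ ensures $\tau\le\mu$. Lemma 7 then gives $d(\hat x,x_\tau)\le\theta$, and the curve of Lemma 6 has length $\Lambda=O(\epsilon^{-1}\sqrt{n\ln n/L})$.

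Let $\pi^t=x_\tau$ for $t\le n$. For $t>n$, let $\pi^t$ be the point at arc length $\min\{\Lambda,\theta\ln(t/n)\}$ along the curve. The rule plays the uniform profile for $t\le\theta L$, then $\hat x$ up to round $n$, and then $\pi^t$. It is local, because after round $n$ each player knows her whole component.

For $i\le t$ we have $d(\pi^i,\pi^t)\le\theta\ln(t/i)$, and $\sum_{i\le t}\ln(t/i)\le t$. Thus, for $t\ge L$,

$$d(\bar x^t,\pi^t)\le\frac1t\sum_{i\le t}\big(d(x^i,\pi^i)+d(\pi^i,\pi^t)\big)\le\frac{2\theta L}t+\theta+\theta\le4\theta.$$

By (1), $\mathrm{gap}(\bar x^t)\le2\mu+12\Delta\theta=\epsilon$.

After round $T_0=ne^{\Lambda/\theta}$ the rule plays $x^*$. So $d(\bar x^t,x^*)\le2T_0/t$ and $\mathrm{gap}(\bar x^t)\le6\Delta T_0/t$. This is the second bound, for large enough $C'$. ■

Lemma 7 also shows that the difficulty in Theorem 2 comes from averaging. A local rule may play, in each round $t$, the profile $\hat x$ for $R=\lfloor t/2\rfloor$ and $\tau=\Theta(\log(nt)/t)$, once this is at most $1$. Since $\mathrm{gap}(x_\tau)\le2\tau$, its actual iterates have gap $O(\log(nt)/t)$ for all $t$.

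Theorem 2 concerns guarantees that hold at all times. We turn to a single horizon $T$, known in advance, and to the algorithm of [7, Example 1].

*Example 1 (Multiplicative Weights).* Each player chooses an action with probability proportional to $\exp(\eta\cdot\text{its cumulative payoff so far})$, where $\eta=1/\sqrt T$. With two actions and total payoffs in $[-1,1]$, the standard analysis bounds her regret at time $T$ by $\ln2/\eta+\eta T/2\le2\sqrt T$. By [7] or Proposition 1, $\mathrm{gap}(\bar x^T)=O(n/\sqrt T)$. The same order holds in all binary games of bounded degree.

**Theorem 4.** *There is an absolute constant $c'>0$ such that the following hold for all $n\ge5$ and $T\ge160^2$.*

*(a) For every local rule, even one that knows $T$, some binary game on a path with at most $n$ nodes has $\mathbb E[\mathrm{gap}(\bar x^T)]\ge c'\min\{n/T,\,1/\sqrt T\}$.*

*(b) For the rule of Example 1, some binary game on a path with at most $n$ nodes has $\mathrm{gap}(\bar x^T)\ge c'\min\{1,\,n/\sqrt T\}$.*

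*Proof.* Let $N=2L+3\ge5$. Let $\mathcal P_\beta$ be the penalty game, without expansion and at scale $s\le1/4$, of the forms

$$2(q_0-\beta),\qquad 2(q_i-q_{i-1})\quad(1\le i\le L),\qquad q_L-\tfrac12.$$

Its graph is a path with $N$ nodes, and total payoffs lie in $[-1,1]$. Call the first form the *source* and the last the *observer*. Consider one run in each game, and let $\lambda^t_\beta$ be the observer's expected action in round $t$ of the run in $\mathcal P_\beta$.

**Lemma 8.** *Suppose that $\sum_u\mathrm{gap}_u(\bar x^T)\le s/4$ in both runs, and that $|\lambda_0^t-\lambda_1^t|\le1$ in the first $T_1\le T$ rounds. Then the observer's gaps at $\bar x^T$ in the two runs sum to at least $sT_1/(4T)$.*

*Proof of Lemma 8:* At $\bar x^T$, setting all variables to $\beta$ lowers the penalty by at least $2|\bar q_L-\beta|-|\bar q_L-\beta|$. By Lemma 1, $|\bar q_L-\beta|\le1/4$. So the observer's gap is at least $\frac s4(1+\bar\lambda_0)$ in $\mathcal P_0$ and at least $\frac s4(1-\bar\lambda_1)$ in $\mathcal P_1$. These sum to $\frac{s}{4T}\sum_t(2+\lambda_0^t-\lambda_1^t)$. Every summand is nonnegative, and the first $T_1$ are at least $1$. ■

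For (a), let $s=1/4$, and let $N$ be the largest odd integer not exceeding $\min\{n,\sqrt T\}$. Use the same seed in both runs. By locality, the observer plays identically in the first $N-2$ rounds. If the first hypothesis of Lemma 8 fails, then one run has gap at least $1/(16N)\ge N/(16T)$. Otherwise the lemma applies. In either case the gaps of the two runs sum to at least $(N-2)/(16T)$. Taking expectations proves (a).

For (b), let $N$ be the largest odd integer not exceeding $\min\{n,\sqrt T/32\}$, and let $s=8N/\sqrt T\le1/4$. By Proposition 1, in each run the players' gaps sum to at most $2N/\sqrt T=s/4$.

It remains to bound how fast the influence of $\beta$ spreads. Let $E_k^t$ be the largest difference between the two runs in the probability of an action in round $t$, over players at distance at least $k$ from the source. For every player other than the source, the payoff difference between her two actions is the same function of her neighbors' probabilities in both games. This function changes by at most $8s$ times the largest change in those probabilities. The logistic function is $\frac14$-Lipschitz, so

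$$E_0^t\le1,\qquad E_k^t\le2s\eta\sum_{i<t}E_{k-1}^i\quad(k\ge1).$$

By induction, $E_k^t\le(2s\eta t)^k/k!\le(2es\eta t/k)^k$. The observer has $k=N-1\ge4N/5$, and $2s\eta=16N/T$. Hence $E^t_{N-1}\le(20e\,t/T)^{N-1}\le1/2$ for $t\le T/110$.

Lemma 8 now applies with $T_1=\lfloor T/110\rfloor\ge T/220$. One of the two runs therefore has gap at least $s/1760=N/(220\sqrt T)$. ■

Taking $T\ge n^2$ in (a) shows that a guarantee of the form $P(n)/T$ needs $P(n)=\Omega(n)$, with no logarithmic loss. So the $O(n/T)$ bound mentioned in the introduction has the optimal coefficient.

## 4 Discussion

On graphs of bounded degree, with boundedly many actions, local players can play a good approximate equilibrium after logarithmically many rounds and keep improving it at a rate near $1/t$. Their time averages cannot do the same. If the averages are to converge at any polynomial rate, the worst-off player must in some games wait almost $n$ rounds. Weighting round $t$ by $t^k$, for a fixed $k\ge0$, changes only the constants: such averages move by at most $2(k+1)/t$ per round, so Lemma 5 still applies.

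Several questions remain. The rule of Theorem 3 uses unrestricted messages, and we have not shown that it has low regret against adversaries. Can a natural no-regret algorithm achieve the same trade-off? The accuracy $\epsilon$ in Theorem 2 is a very small constant, and we do not know whether the loss of $O(\sqrt\epsilon)$ in the exponent is necessary. Finally, the folding game uses expanders to keep many copies of a variable in agreement. It would be interesting to know how long the routes through approximate equilibria must be on trees or planar graphs.
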